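# THE LONGEST SAFE BIG STEP IN THE METHOD OF PROJECTIONS ONTO CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Crombez's algorithm for finding a common point of closed convex sets, $N-1$ pure projections are followed by one big step with relaxation $1+\lambda$, where $\lambda$ is computed from the preceding step lengths. We ask how large $\lambda$ may be when it is chosen without this information and convergence is required for every consistent problem in every finite dimension. For two sets used alternately we find the threshold exactly; it is asymptotic to $1.795\ldots N$. For cyclic control of $n\geqslant3$ sets, with $n$ dividing $N$, it has order $1+\sqrt N/n$, and order $1+N/n^2$ when the sets are subspaces. For almost cyclic control with window $M\leqslant N/2$ and any number of sets, it is only $(N/M)^{\Theta(1/M)}$, even for subspaces.

*Keywords:* projections onto convex sets, over-relaxation, almost cyclic control, Fejér monotonicity

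*MSC 2020:* 47N10, 47H09, 90C25

## 1. Introduction

Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$ with non-empty intersection $C^*$. A sequential projection method looks for a point of $C^*$ by moving towards one set at a time. The classical theory keeps the relaxation parameters below 2, so that no step increases the distance to a point of $C^*$.

To speed up the passage through narrow corridors, Crombez [3] gave up this monotonicity at every $N$-th step. There he uses the relaxation $1+\lambda$ with

$$\lambda=\min\Big(B,\ \sqrt{\gamma R/\rho^2}\Big). \tag{1}$$

Here $B$ is a fixed bound, $0<\gamma<1$, $\rho$ is the length of the unrelaxed step, and $R$ is the sum of $\rho^2$ and the squared lengths of the $N-1$ preceding steps. He proves convergence under almost cyclic control, using the square root in (1) to restore monotonicity every $N$ steps.

We ask for which $B$ the square root is superfluous. Call $B$ *safe* when all choices of the parameters $\lambda$ in $[0,B]$ lead to a point of $C^*$. If all steps had the same length, (1) would suggest the threshold $\sqrt N$. The true answer depends strongly on the order in which the sets are used.

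| Control | Convex sets | Subspaces |
|---|---|---|
| alternating, two sets | $\sim1.795\ldots N$ | the same |
| cyclic, $n\geqslant3$ sets, $n\mid N$ | order $1+\sqrt N/n$ | order $1+N/n^2$ |
| almost cyclic, window $M\leqslant N/2$ | $(N/M)^{\Theta(1/M)}$ | $(N/M)^{\Theta(1/M)}$ |

The last line is the setting of [3]. It says that a fixed relaxation such as 3 becomes safe only when $N$ is exponential in $M$. Under cyclic control, a value of $N$ quadratic in $n$ is enough.

Relaxations above 2 have been studied in other forms. Thao [10] admits them for two affine subspaces, with a bound depending on the angles between the subspaces. Combettes and Madariaga [2] admit random ones, under a condition that gives monotonicity in expectation. Grimmer [5] and Bok and Altschuler [1] analyse prescribed long steps in gradient and proximal gradient descent. The proximal results apply to two sets, but no theorem for general smooth convex functions can reach our two-set threshold (see 6.1). As far as we know, the thresholds in the table have not been considered before.

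Section 2 contains the algorithm, the theorems and two tools. Sections 3, 4 and 5 give the proofs for almost cyclic control, for two sets and for cyclic control. In Section 6 we give numerical values and return to rule (1).

## 2. Construction of the algorithm and statement of the results

**2.1.** Let $H$ be a Euclidean space of any finite dimension, and let $P_j$ be the projection onto $C_j\subset H$. The projection $P$ onto a closed convex set $C$ satisfies

$$\langle \mathbf x-P\mathbf x,\mathbf v-P\mathbf x\rangle\leqslant0\qquad(\mathbf v\in C), \tag{2}$$

$$\|P\mathbf x-P\mathbf y\|^2+\|(\mathbf x-P\mathbf x)-(\mathbf y-P\mathbf y)\|^2\leqslant\|\mathbf x-\mathbf y\|^2, \tag{3}$$

with equality when $C$ is a subspace.

**Procedure.** Fix $N\geqslant3$, $B\geqslant0$, a control $f\colon\{1,2,\dots\}\to\{1,\dots,n\}$ and $\mathbf x_0\in H$. For $k\geqslant1$ put

$$\mathbf w_k=P_{f(k)}\mathbf x_{k-1},\qquad \mathbf r_k=\mathbf x_{k-1}-\mathbf w_k .$$

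a) When $N\nmid k$, put $\mathbf x_k=\mathbf w_k$.

b) When $N\mid k$, choose any $\lambda_k\in[0,B]$ and put $\mathbf x_k=\mathbf w_k-\lambda_k\mathbf r_k$.

The steps $pN+1,\dots,(p+1)N$ form a *round*. We write our estimates for the first round; by a shift of indices they hold for all rounds. Put $R=\sum_{k=1}^N\|\mathbf r_k\|^2$.

The control is *cyclic* when $f(k)\equiv k\pmod n$. It is *$M$-almost cyclic* when every index occurs among any $M$ consecutive values of $f$. Unlike [3], we have no initial phase of pure projections, and we allow *idle* steps, for which $\mathbf r_k=\mathbf 0$. See the Remark in Section 3 for the role of idle steps.

**2.2.** A bound $B$ is *safe* for a class of sets and controls when, in every dimension, all sequences produced by the Procedure converge to a point of $C^*$. We denote the supremum of the safe bounds by

- $\Lambda_{\rm ac}(N,M)$ for $M$-almost cyclic control of any number of sets;
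- $\Lambda_{\rm cyc}(N,n)$ for cyclic control of $n$ sets.

The superscript "lin" restricts the sets to linear subspaces. Clearly $\Lambda\leqslant\Lambda^{\rm lin}$.

**Theorem 2.1.** *There is an absolute constant $c_0$ such that, for $M\geqslant2$ and $N\geqslant2M$,*

$$(N/M)^{1/(8M)}\leqslant\Lambda_{\rm ac}(N,M)\leqslant\Lambda^{\rm lin}_{\rm ac}(N,M)\leqslant(N/M)^{c_0/M}.$$

**Theorem 2.2.** *For $N\geqslant3$,*

$$\Lambda_{\rm cyc}(N,2)=\Lambda^{\rm lin}_{\rm cyc}(N,2)=\min_{t>0}\frac{1+(1+t)^{N/2}}{t}. \tag{4}$$

*This value itself is not safe.*

**Theorem 2.3.** *Let $n\geqslant3$ and let $N$ be a multiple of $n$. Then, up to absolute constant factors,*

$$\Lambda_{\rm cyc}(N,n)\asymp1+\frac{\sqrt N}{n},\qquad \Lambda^{\rm lin}_{\rm cyc}(N,n)\asymp1+\frac N{n^2}.$$

Every counterexample below uses one constant value of $\lambda_k$ and a periodic control.

**2.3.** The first tool is the convergence argument of [3], in the form we need.

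**Lemma 2.4.** *Let the control be almost cyclic. The sequence $\{\mathbf x_k\}$ converges to a point of $C^*$ in each of the following cases.*

(a) *$\mathbf r_k\to\mathbf 0$, and there is a $k_0$ such that $\|\mathbf x_{k_0+pN}-\mathbf v\|$ is non-increasing in $p$ for every $\mathbf v\in C^*$.*

(b) *There is an $L>B$ such that $R\geqslant L^2\|\mathbf r_N\|^2$ holds in every round.*

*In particular, every $B<1$ is safe.*

*Proof.* (a) As the $\lambda_k$ are bounded, $\mathbf x_k-\mathbf x_{k-1}\to\mathbf 0$. By the control, the distance from $\mathbf x_k$ to each $C_j$ tends to zero. The bounded sequence $\{\mathbf x_{k_0+pN}\}$ therefore has a cluster point in $C^*$, and by monotonicity it converges to that point. The whole sequence has the same limit.

(b) For $\mathbf v\in C^*$, (2) and (3) give

$$\|\mathbf x_N-\mathbf v\|^2\leqslant\|\mathbf w_N-\mathbf v\|^2+\lambda_N^2\|\mathbf r_N\|^2\leqslant\|\mathbf x_0-\mathbf v\|^2-(1-B^2/L^2)R .$$

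Summing over the rounds shows that (a) applies. □

**2.4.** The second tool writes a slightly damped rotation as a product of projections. Turning a vector with little loss by many projections is the mechanism behind the divergent products in [6]. The polygon used below is related to the description in [9] of the numerical ranges of products of projections.

**Lemma 2.5.** *Let $E$ be a Euclidean space, $d\geqslant3$ and $\eta=\tan(\pi/d)$.*

(a) *Let $Z$ act on some mutually orthogonal planes of $E$, each identified with $\mathbb C$, as multiplication by numbers $e^{-a+i\varphi}$ with $0\leqslant\varphi\leqslant2\pi$ and $a\geqslant\eta\varphi$. Let $Z$ be the identity on their orthogonal complement. Then some Euclidean space containing $E$ has subspaces $D_1,\dots,D_{d-1}$ such that, on $E$,*

$$P_EP_{D_{d-1}}\cdots P_{D_1}=Z,\qquad P_EP_{D_1}\cdots P_{D_{d-1}}=Z^*.$$

(b) *If $Y$ is self-adjoint and $0\leqslant Y\leqslant I$, then $Y=P_EP_D$ on $E$ for some subspace $D$ of $E\oplus E$.*

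*Proof.* (a) By taking direct sums, it suffices to treat one plane. Put $\omega=e^{2\pi i/d}$. The point of the segment $[1,\omega]$ with argument $\psi$ has modulus

$$\frac{\cos(\pi/d)}{\cos(\pi/d-\psi)}=\exp\Big(-\int_{\pi/d-\psi}^{\pi/d}\tan t\,dt\Big)\geqslant e^{-\eta\psi}.$$

Hence $\xi=e^{(-a+i\varphi)/d}$ lies in the triangle with vertices $0,1,\omega$. It is therefore a convex combination $\sum_{h=0}^{d-1}s_h\omega^h$.

Consider the unit vectors $\mathbf a_l=(\sqrt{s_h}\,\omega^{-hl})_h$ in $\mathbb C^d$. Identify the plane with $\mathbb C\mathbf a_0=\mathbb C\mathbf a_d$, and put $D_l=\mathbb C\mathbf a_l$. For $z\in\mathbb C$, the projection of $z\mathbf a_{l-1}$ onto $D_l$ is $\xi z\mathbf a_l$. This proves the first formula, and the second is its adjoint.

(b) Take $D=\{(Y^{1/2}\mathbf y,(I-Y)^{1/2}\mathbf y):\mathbf y\in E\}$. □

Several operators on $E$ can be realized in one space by taking the added dimensions mutually orthogonal. We shall also use the bound $\eta\leqslant6/d$.

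## 3. Proof for almost cyclic control

The proof of Theorem 2.1 has two parts:

(i) every $B<(N/M)^{1/(8M)}$ is safe;

(ii) there is a counterexample consisting of subspaces with $\lambda\leqslant(N/M)^{c_0/M}$.

Part (i) rests on the next lemma. Its proof uses an earlier iterate in place of a solution, a device from last-iterate estimates for subgradient methods [8].

**Lemma 3.1.** *Let $N\geqslant M\geqslant2$. Suppose that each set contains one of any $M$ consecutive points among $\mathbf x_1,\dots,\mathbf x_{N-1}$. Then*

$$R\geqslant(N/M)^{1/(4M)}\|\mathbf r_N\|^2 .$$

*Proof.* By scaling we may assume $\|\mathbf r_N\|=1$. Put $\mu=M-1$ and $J=\lfloor(N-2)/\mu\rfloor$. For $0\leqslant j\leqslant J$ let

$$k_j=N-1-j\mu,\qquad L_j=\sum_{k_j<k\leqslant N}\|\mathbf r_k\|,\qquad F_j=\sum_{k_j<k\leqslant N}\|\mathbf r_k\|^2 .$$

Thus $L_0=F_0=1$.

Fix $j<J$, and put $\ell=L_{j+1}-L_j$ and $\mathbf z=\mathbf x_{k_j}$. The $M$ points $\mathbf x_{k_{j+1}},\dots,\mathbf x_{k_j}$ lie within distance $\ell$ of $\mathbf z$, so every set contains a point within that distance. By (2), $\langle\mathbf r_k,\mathbf z-\mathbf w_k\rangle\leqslant\ell\|\mathbf r_k\|$. Consequently

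$$\|\mathbf w_k-\mathbf z\|^2\leqslant\|\mathbf x_{k-1}-\mathbf z\|^2-\|\mathbf r_k\|^2+2\ell\|\mathbf r_k\| .$$

Summation over $k_j<k\leqslant N$ gives

$$F_j\leqslant2\ell L_j. \tag{5}$$

By the Cauchy–Schwarz inequality, $F_{j+1}-F_j\geqslant\ell^2/\mu$. With (5) and Bernoulli's inequality we obtain

$$\frac{F_{j+1}}{F_j}\geqslant1+\frac{\ell}{2\mu L_j}\geqslant\Big(\frac{L_{j+1}}{L_j}\Big)^{1/(2\mu)}.$$

Inequality (5) also gives $L_{j+1}^2\geqslant L_j^2+F_j\geqslant L_j^2+1$. Therefore

$$R\geqslant F_J\geqslant L_J^{1/(2\mu)}\geqslant(J+1)^{1/(4\mu)}.$$

Finally, $J+1\geqslant(N-1)/(M-1)\geqslant N/M$. □

*Proof of* (i). An $M$-almost cyclic control satisfies the hypothesis of Lemma 3.1 in every round. Apply Lemma 2.4(b). □

*Proof of* (ii). Suppose first that $M<120$. The example of two lines in Section 4, with $t=2/N$, has $\lambda\leqslant2N\leqslant(N/M)^9$, which suffices.

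Now let $M\geqslant120$. We shall carry a vector through a chain of planes in which the motion becomes slower and slower, and bring it back just before the big step. Each new plane doubles the duration of the trip, but costs only a fraction $O(1/M)$ of the norm.

*The sets.* Put $d=\lfloor M/40\rfloor$, $\eta=\tan(\pi/d)$ and $S=4d+9$. Then

$$M/10\leqslant S\leqslant M/4,\qquad \eta\leqslant320/M.$$

Let $K=\lfloor N/S\rfloor\geqslant8$, and define $q$ by $2^{q+1}\leqslant K+2<2^{q+2}$.

Let $E$ have the orthonormal basis $\mathbf e_{-1},\mathbf e_0,\dots,\mathbf e_{q+1}$. For $0\leqslant j\leqslant q+1$, identify the plane $E_j=\operatorname{span}(\mathbf e_{j-1},\mathbf e_j)$ with $\mathbb C$ by $\mathbf e_{j-1}\leftrightarrow1$ and $\mathbf e_j\leftrightarrow i$. Put

$$\varphi_j=2^{-j-1}\pi,\qquad a_j=\eta\varphi_j .$$

We define four operators $Z_0,Z_1,Y_0,Y_1$, whose subscripts are read modulo 2.

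- $Z_\nu$ multiplies $E_j$ by $e^{-a_j+i\varphi_j}$ for all $j\equiv\nu$. It is the identity on the orthogonal complement of these planes.
- $Y_\nu$ multiplies $\mathbf e_j$ by $e^{-3a_j}$ for all $j\geqslant0$ with $j\equiv\nu$. It fixes the other basis vectors.

Our sets are $E$, the hyperplane $\mathbf e_0^\perp$, and the $2d$ subspaces that Lemma 2.5 provides for these four operators.

*The sweeps.* For $1\leqslant j\leqslant q$ and $\varepsilon\in\{1,0,-1\}$, a *sweep of type $(j,\varepsilon)$* applies, in this order:

1. $Z_j^2$, $Z_j^*Z_j$ or $(Z_j^*)^2$, according as $\varepsilon=1$, $0$ or $-1$ ($2d$ projections);
2. $Z_{j+1}^*Z_{j+1}$ ($2d$ projections);
3. $Y_{j+1}Y_j^3$ (8 projections);
4. the projection onto $\mathbf e_0^\perp$.

A sweep has $S$ steps and uses every set. Items 2 and 3 together multiply $\mathbf e_{j-1}$ by $e^{-5a_{j-1}}$ and $\mathbf e_j$ by $e^{-2a_{j+1}-9a_j}$. Both factors equal $e^{-10a_j}$. Hence items 1–3 act on $E_j$ as multiplication by

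$$e^{-12a_j}\,e^{2i\varepsilon\varphi_j}. \tag{6}$$

So, leaving item 4 aside, $2^{j-1}$ sweeps of type $(j,1)$ take $\mathbf e_{j-1}$ to $e^{-3\pi\eta}\mathbf e_j$. The same number of sweeps of type $(j,-1)$ take $\mathbf e_j$ to $e^{-3\pi\eta}\mathbf e_{j-1}$.

*The control.* Each round consists of the following $K$ sweeps:

- $2^{j-1}$ sweeps of type $(j,1)$, successively for $j=1,\dots,q$;
- $K+2-2^{q+1}$ sweeps of type $(q,0)$;
- $2^{j-1}$ sweeps of type $(j,-1)$, successively for $j=q,\dots,1$.

To obtain exactly $N$ steps, repeat the first projection $N-KS<S$ more times. Any $4S$ consecutive steps contain a whole sweep, so the control is $M$-almost cyclic.

*The orbit.* Start at $\mathbf x_0=\mathbf e_0$. Items 1–3 of the first sweep lead to a multiple of $\mathbf e_1$, and $E_j\perp\mathbf e_0$ for $j\geqslant2$. Hence item 4 is idle in every sweep except the last, where it is the big step. There are fewer than $2^{q+1}$ sweeps of type $(q,0)$, so by (6) they contribute a factor of at least $e^{-12\pi\eta}$. Therefore

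$$\mathbf x_{N-1}=\sigma\mathbf e_0,\qquad \mathbf w_N=\mathbf 0,\qquad \sigma\geqslant e^{-6\pi\eta(q+2)}. \tag{7}$$

From $2^{q+1}\leqslant11N/M$ and $N/M\geqslant2$ we get $q+2\leqslant6\log_2(N/M)$. Thus $1/\sigma\leqslant(N/M)^{c_0/M}$ for an absolute constant $c_0$.

With $\lambda_k=1/\sigma$ we have $\mathbf x_N=-\mathbf e_0$. By linearity $\mathbf x_{pN}=(-1)^p\mathbf e_0$, so the sequence diverges. □

**Remark.** In [3] idle steps are excluded, and almost cyclic control means that each set contains one of any $M$ consecutive iterates. Deleting the idle steps from our example gives a divergent sequence that obeys both conventions. Indeed, successive visits to a set are at most two sweeps apart. The $4d$ projections in items 1 and 2 strictly decrease the norm, so the shortened round still has at least $4dK\geqslant N/2$ steps.

## 4. Proof for two sets

Denote the minimum in (4) by $\Lambda$. Theorem 2.2 follows from two statements:

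(i) every $B<\Lambda$ is safe for two closed convex sets;

(ii) for each $t>0$, the value $\lambda=(1+(1+t)^{N/2})/t$ fails for two lines in the plane.

*Proof of* (i). If $\mathbf r_N=\mathbf 0$, then $\mathbf x_{N-1}\in C^*$ and the sequence stays there. So assume $\mathbf r_N\neq\mathbf 0$, and put $\rho_k=\|\mathbf r_k\|$.

The points $\mathbf w_k$ and $\mathbf w_{k+2}$ lie in the same set. Applying (2) in both directions gives

$$\rho_{k+1}^2\leqslant-\langle\mathbf r_k,\mathbf r_{k+1}\rangle\qquad(2\leqslant k\leqslant N-1),$$

$$-\langle\mathbf r_k,\mathbf r_{k+1}\rangle\leqslant\langle\mathbf r_k,\mathbf r_{k+2}\rangle\leqslant\rho_k\rho_{k+2}\qquad(2\leqslant k\leqslant N-2).$$

Hence $\rho_2\geqslant\dots\geqslant\rho_N>0$. Moreover, for $2\leqslant k\leqslant N-1$ the ratios $\rho_{k+1}/\rho_k$ are non-decreasing and bounded by

$$c=-\frac{\langle\mathbf r_{N-1},\mathbf r_N\rangle}{\rho_{N-1}\rho_N}\in(0,1].$$

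It follows that

$$\Sigma:=\sum_{k=2}^{N-1}\rho_k^2\geqslant\rho_N^2\sum_{j=1}^{N-2}c^{-2j}. \tag{8}$$

We treat the big step together with the projection that follows it. Put $s=\sqrt{1-c^2}$, $\alpha=1+\lambda_N$ and $\mathbf y=\mathbf x_{N-1}-\mathbf x_{N+1}$, and let $\mathbf v\in C^*$. Inequality (2) at the steps $N+1$, $N$ and $N-1$ gives

$$\langle\mathbf y-\alpha\mathbf r_N,\mathbf x_{N+1}-\mathbf v\rangle\geqslant0,\qquad \langle\mathbf r_N,\mathbf x_{N-1}-\mathbf v\rangle\geqslant\rho_N^2,\qquad\langle\mathbf r_{N-1},\mathbf y\rangle\geqslant0 .$$

The vector $\mathbf r_N+c(\rho_N/\rho_{N-1})\mathbf r_{N-1}$ has norm $s\rho_N$. So the third inequality implies $\langle\mathbf r_N,\mathbf y\rangle\leqslant s\rho_N\|\mathbf y\|$. With the first two we find

$$\begin{aligned}\|\mathbf x_{N+1}-\mathbf v\|^2-\|\mathbf x_{N-1}-\mathbf v\|^2&=-2\langle\mathbf y,\mathbf x_{N+1}-\mathbf v\rangle-\|\mathbf y\|^2\\&\leqslant-2\alpha\rho_N^2+2\alpha s\rho_N\|\mathbf y\|-\|\mathbf y\|^2\\&\leqslant(\alpha^2s^2-2\alpha)\rho_N^2 .\end{aligned} \tag{9}$$

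We claim that $\beta=1+\Lambda$ satisfies

$$\beta^2s^2-2\beta\leqslant\sum_{j=1}^{N-2}c^{-2j}. \tag{10}$$

This is clear when $\beta s^2\leqslant2$. Otherwise, taking $t=s^2/c^2$ in (4) gives $1<\beta s^2-1\leqslant c^{2-N}$. The left side of (10) is then at most $(c^{4-2N}-1)/s^2$, which equals the right side.

Put $\kappa=(1+B)/\beta<1$. Since $\alpha^2s^2-2\alpha\leqslant(\alpha/\beta)(\beta^2s^2-2\beta)$, inequalities (8)–(10) and (3) give

$$\|\mathbf x_{N+1}-\mathbf v\|^2\leqslant\|\mathbf x_{N-1}-\mathbf v\|^2+\kappa\Sigma\leqslant\|\mathbf x_1-\mathbf v\|^2-(1-\kappa)\Sigma .$$

Thus $\Sigma$ tends to zero along the rounds. As $\rho_k^2\leqslant\Sigma$ for $2\leqslant k\leqslant N$, and $\rho_{N+1}\leqslant\alpha\rho_N$, Lemma 2.4(a) applies with $k_0=1$. □

*Proof of* (ii). Take two lines through $\mathbf 0$ at an acute angle $\theta$ with $\tan^2\theta=t$, and start at a non-zero point of the first line. Then

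$$\|\mathbf x_{N-1}\|=\cos^{N-2}\theta\,\|\mathbf x_1\|,\qquad \mathbf x_{N+1}=\big(1-(1+\lambda)\sin^2\theta\big)\mathbf x_{N-1}. \tag{11}$$

For the stated $\lambda$, the factor in brackets is $-\cos^{2-N}\theta$. Hence $\|\mathbf x_{pN+1}\|$ is a positive constant, while $C^*=\{\mathbf 0\}$. □

## 5. Proof for cyclic control

Write $N=Kn$. Since every $B<1$ is safe, Theorem 2.3 results from the following parts:

(i) every $B<\frac1{18}\sqrt{K/n}$ is safe for convex sets;

(ii) $B=\lfloor K/2\rfloor/(1296n)$ is safe for subspaces;

(iii) there are counterexamples with $\lambda=O(1+K/n)$ for subspaces, and with $\lambda=O(1+\sqrt{K/n})$ for convex sets.

We need an auxiliary bound for the last step of cyclic projections. For subspaces, estimates of this type are in [7] and [9]. The bound for convex sets in [4] decays too slowly for our purpose, so we include a proof.

**Lemma 5.1.** *Perform $K\geqslant1$ cycles of pure projections onto $n\geqslant2$ closed convex sets in a fixed order. If $R$ is the sum of the squared step lengths, then $\|\mathbf r_{Kn}\|\leqslant18\sqrt{nR/K}$.*

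*Proof.* We may assume $K\geqslant2n$, since otherwise the claim is trivial. Let $\mathbf g_t\in H^n$ list the $n$ vectors $\mathbf r_k$ of cycle $t$. Put $\mathbf d_k=\mathbf x_{k-n}-\mathbf x_k$ and $G_t=\|\mathbf d_{tn}\|^2$.

For $k>n$ we have $\mathbf d_k-\mathbf d_{k-1}=\mathbf r_k-\mathbf r_{k-n}$. Moreover, (2) and (3) give

$$\langle\mathbf r_k,\mathbf d_k\rangle\leqslant0,\qquad \|\mathbf r_k-\mathbf r_{k-n}\|^2\leqslant\|\mathbf d_{k-1}\|^2-\|\mathbf d_k\|^2 .$$

Hence $\|\mathbf g_t-\mathbf g_{t-1}\|^2\leqslant G_{t-1}-G_t$ for $t\geqslant2$. With sums taken over cycle $t$, we also get

$$G_t=\sum_k\langle\mathbf r_k,\mathbf d_{tn}\rangle\leqslant\sum_k\langle\mathbf r_k,\mathbf d_{tn}-\mathbf d_k\rangle\leqslant n\|\mathbf g_t\|\sqrt{G_{t-1}-G_t}.$$

Summing over the cycles $t+1,\dots,2t$ yields $tG_{2t}\leqslant n\sqrt{RG_t}$. As $G_1\leqslant nR$, induction gives $G_t\leqslant16n^2R/t^2$ for every power of two $t\leqslant K$. By monotonicity, $G_\tau\leqslant256n^2R/K^2$ for all $\tau\geqslant K/2$.

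One of the last $\lfloor K/n\rfloor$ cycles, say cycle $\tau$, has $\|\mathbf g_\tau\|^2\leqslant2nR/K$. Then

$$\|\mathbf r_{Kn}\|\leqslant\|\mathbf g_K\|\leqslant\|\mathbf g_\tau\|+\sqrt{(K-\tau)G_\tau}\leqslant(\sqrt2+16)\sqrt{nR/K}.\qquad\square$$

*Proof of* (i). Combine Lemma 5.1 with Lemma 2.4(b). □

*Proof of* (ii). Put $a=\lfloor K/2\rfloor$. We may assume $a\geqslant648n$, since otherwise $B<1$. Then $\delta=648n/a\leqslant1$ and $B\delta=1/2$.

Write $P=P_n$ and $Q=I-P$. Let $U$ be the product of the first $an-1$ projections of a round. Then $PU^*$ consists of $a$ cycles in the order $n-1,\dots,1,n$. By Lemma 5.1, for every $\mathbf z$,

$$\|QU^*\mathbf z\|^2\leqslant\tfrac\delta2\big(\|\mathbf z\|^2-\|U^*\mathbf z\|^2+\|QU^*\mathbf z\|^2\big).$$

Therefore

$$\|QU^*\mathbf z\|^2\leqslant\delta\big(\|\mathbf z\|^2-\|U^*\mathbf z\|^2\big),\qquad\|UQ\|^2\leqslant\delta. \tag{12}$$

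Put $\mathbf x=\mathbf x_{an-1}$, $\mathbf y=\mathbf x_{N-1}$ and $\mathbf x'=\mathbf x_{N+an-1}=U(P\mathbf y-\lambda_NQ\mathbf y)$. Define $\beta_1,\beta_2\geqslant0$ by

$$\beta_1^2=\|\mathbf x\|^2-\|\mathbf y\|^2,\qquad\beta_2^2=\|P\mathbf y\|^2-\|UP\mathbf y\|^2 .$$

Lemma 5.1, applied in the same way to the last $a$ cycles of the round, gives $\|Q\mathbf y\|^2\leqslant\delta\beta_1^2$. The operator $T=U^*U$ satisfies $T-T^2\leqslant I-T$, so (12) with $\mathbf z=UP\mathbf y$ gives $\|QTP\mathbf y\|^2\leqslant\delta\beta_2^2$. Consequently

$$\begin{aligned}\|\mathbf x'\|^2&=\|UP\mathbf y\|^2-2\lambda_N\langle QTP\mathbf y,Q\mathbf y\rangle+\lambda_N^2\|UQ\mathbf y\|^2\\&\leqslant\|\mathbf x\|^2-\beta_1^2-\beta_2^2+\beta_1\beta_2+\tfrac14\beta_1^2\\&\leqslant\|\mathbf x\|^2-\tfrac14(\beta_1^2+\beta_2^2).\end{aligned}$$

Translation by $\mathbf v\in C^*$ commutes with the Procedure, so the same estimate holds for the distances to $\mathbf v$.

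In particular, $\beta_1$ and $\beta_2$ tend to zero along the rounds. We have $\|\mathbf r_k\|\leqslant\beta_1$ for $an\leqslant k\leqslant N$. For $N<k<N+an$ we have

$$\|\mathbf r_k\|\leqslant\|(I-T)^{1/2}\mathbf x_N\|\leqslant\beta_2+B\beta_1.$$

So Lemma 2.4(a) applies with $k_0=an-1$. □

*Proof of* (iii). For $n\leqslant5$ put $q=1$ and $\rho=1$. For $n\geqslant6$ put

$$d=n-3,\qquad\eta=\tan(\pi/d),\qquad q=\min\big(K,\,1+\lfloor1/(2\pi\eta)\rfloor\big),\qquad\rho=e^{-1/K}.$$

In both cases

$$1\leqslant K/q\leqslant\max(1,80K/n). \tag{13}$$

Regard $E=\mathbb C^q$ as a real Euclidean space. Let

$$V=\operatorname{diag}(e^{2\pi ij/K})_{0\leqslant j<q},\qquad Z=\rho V,\qquad\mathbf b=q^{-1/2}(1,\dots,1),\qquad\varepsilon=\frac q{400K}.$$

For $n\leqslant5$ take $C_2=\dots=C_{n-1}=E$. For $n\geqslant6$ take $C_2=C_{n-1}=E$, and let $C_3,\dots,C_{n-2}$ be the subspaces of Lemma 2.5(a). In either case $P_{n-1}\cdots P_2=Z$ on $E$.

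Add a unit vector $\mathbf u$ orthogonal to all these sets. Let $C_n$ be spanned by $E\cap\mathbf b^\perp$ and $\sqrt{1-\varepsilon}\,\mathbf b+\sqrt\varepsilon\,\mathbf u$. For $\mathbf x\in E$,

$$\mathbf x-P_n\mathbf x=\langle\mathbf x,\mathbf b\rangle\big(\varepsilon\mathbf b-\sqrt{\varepsilon(1-\varepsilon)}\,\mathbf u\big). \tag{14}$$

For the moment take $C_1=H$. With $\Pi=\langle\cdot,\mathbf b\rangle\mathbf b$ and $W=(I-\varepsilon\Pi)Z$, we have $\mathbf x_{N-1}=A\mathbf x_2$, where $A=ZW^{K-1}$.

We estimate $A$. For $\mathbf y\in E$ put $t_k=\langle ZW^k\mathbf y,\mathbf b\rangle$. Then $\|W^{k+1}\mathbf y\|^2\leqslant\|W^k\mathbf y\|^2-\varepsilon t_k^2$, so $\varepsilon\sum t_k^2\leqslant\|\mathbf y\|^2$. Since $V^K=I$,

$$A\mathbf y-\rho^K\mathbf y=-\varepsilon\sum_{k=0}^{K-2}t_k\,\rho^{K-1-k}\,V^{K-1-k}\mathbf b .$$

By Parseval's identity for the discrete Fourier transform of length $K$, the squared norm of this vector is at most $\varepsilon^2(K/q)\sum t_k^2\leqslant\|\mathbf y\|^2/400$. As $\rho^K\geqslant e^{-1}$, we conclude that

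$$\|A\|\leqslant1,\qquad\langle A\mathbf y,\mathbf y\rangle\geqslant\tfrac14\|\mathbf y\|^2. \tag{15}$$

*Subspaces.* Start at $\mathbf y=(I+A)^{-1}\mathbf b$. By (15), $\frac12\leqslant\|\mathbf y\|\leqslant1$, and

$$\langle A\mathbf y,\mathbf b\rangle=\|A\mathbf y\|^2+\langle A\mathbf y,\mathbf y\rangle\in[\tfrac1{16},1].$$

Choose $1+\lambda=1/(\varepsilon\langle A\mathbf y,\mathbf b\rangle)\leqslant6400K/q$. By (14), $\mathbf x_{N+2}=A\mathbf y-\mathbf b=-\mathbf x_2$, so the sequence diverges.

*Convex sets.* Start at $\mathbf b$ and choose $1+\lambda=25/\sqrt\varepsilon=500\sqrt{K/q}$. Then $(1+\lambda)\varepsilon\leqslant2$, so (14) and (15) give

$$\mathbf x_N=\mathbf y+h\mathbf u,\qquad\mathbf y\in E,\quad\|\mathbf y\|\leqslant1,\quad h=25\sqrt{1-\varepsilon}\,\langle A\mathbf b,\mathbf b\rangle\geqslant6 .$$

Put $\mathbf z=\mathbf b+\frac h2\mathbf u$ and $\mathbf a=\mathbf x_N-\mathbf z$. Replace $C_1$ by the half-space $\{\mathbf x:\langle\mathbf x-\mathbf z,\mathbf a\rangle\leqslant0\}$. It contains the unit ball, because

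$$\langle\mathbf z,\mathbf a\rangle\geqslant h^2/4-2\geqslant2+h/2\geqslant\|\mathbf a\| .$$

The points $\mathbf x_0,\dots,\mathbf x_{N-1}$ lie in that ball, so the first round is unchanged, and still $\mathbf 0\in C^*$. But now $\mathbf x_{N+1}=\mathbf z$ and $\mathbf x_{N+2}=\mathbf b=\mathbf x_2$. From $\mathbf x_2$ on, the sequence is periodic and not constant.

By (13), both values of $\lambda$ have the required order. □

## 6. Examples and consequences

**6.1.** Formula (4) gives the following thresholds for two sets.

| $N$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\Lambda_{\rm cyc}(N,2)$ | $3$ | $2+2\sqrt2$ | $6.639\ldots$ | $15.64\ldots$ |

The substitution $t=2\tau/N$ shows that

$$\frac{\Lambda_{\rm cyc}(N,2)}N\to\min_{\tau>0}\frac{1+e^\tau}{2\tau}=1.795\ldots$$

For two lines at a small angle $\theta$, (11) gives the contraction factor $1-(N/2+\lambda)\theta^2+O(\theta^4)$ per round. A prescribed big step thus speeds up the passage through a narrow corridor by the factor $1+2\lambda/N$. For large $N$, safe values of $\lambda$ bring this factor close to $4.59$.

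For even $N$, the two-set Procedure is projected gradient descent on $\frac12\operatorname{dist}(\cdot,C_2)^2$ over $C_1$, with the $N/2$ periodic step sizes $1,\dots,1,1+\lambda$. For general convex functions with 1-Lipschitz gradient, this schedule already fails at $\lambda=N/2$. Indeed, for the function with derivative $\max(-1,\min(x,1))$, the long step takes $1$ to $-N/2$, and the unit steps then lead to $-1$. Theorem 2.2 therefore goes beyond what smoothness alone can give.

**6.2.** Lemma 3.1 also applies to the adaptive algorithm of [3]. For $N\geqslant M$, rule (1) always returns

$$\lambda\geqslant\min\big(B,\sqrt\gamma\,(N/M)^{1/(8M)}\big).$$

So if $B>1$ and $N>M\gamma^{-4M}$, every big step goes beyond the reflection.

The exponential dependence on $M$ cannot be avoided. In the round leading to (7) we have $R=1$ and $\|\mathbf r_N\|=\sigma$. There rule (1) returns $\lambda\leqslant1$ whenever $M\geqslant120$ and $2M\leqslant N\leqslant M\gamma^{-M/(2c_0)}$.

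**6.3.** When all steps are pure projections, $R\leqslant\operatorname{dist}(\mathbf x_0,C^*)^2$. Under $M$-almost cyclic control and for $N\geqslant M$, Lemma 3.1 then gives

$$\|\mathbf x_N-\mathbf x_{N-1}\|\leqslant(N/M)^{-1/(8M)}\operatorname{dist}(\mathbf x_0,C^*).$$

By (7), for all $M\geqslant120$ and $N\geqslant2M$ there are subspaces for which the left side is at least $(N/M)^{-c_0/M}\operatorname{dist}(\mathbf x_0,C^*)$. The worst-case decay exponent of the last step, which is $1/2$ for cyclic control, thus falls to order $1/M$.

We have not tried to optimize $c_0$, and the best constant in the exponent of Theorem 2.1 remains open. Our example has about $M/20$ sets, and its dimension grows with $M$ and with $\log(N/M)$. The theorem does not determine the almost cyclic threshold for a fixed number $n\geqslant3$ of sets, or in a fixed dimension.

## References

[1] *J. Bok and J. M. Altschuler*: Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497.

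[2] *P. L. Combettes and J. I. Madariaga*: A geometric framework for stochastic iterations. arXiv:2504.02761.

[3] *G. Crombez*: A sequential iteration algorithm with non-monotoneous behaviour in the method of projections onto convex sets. Czechoslovak Math. J. *56* (2006), 491–506.

[4] *I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro and D. Soudry*: Continual learning in linear classification on separable data. Proc. ICML, 2023; arXiv:2306.03534.

[5] *B. Grimmer*: Provably faster gradient descent via long steps. SIAM J. Optim. *34* (2024), 2588–2608.

[6] *E. Kopecká and A. Paszkiewicz*: Strange products of projections. Israel J. Math. *219* (2017), 271–286.

[7] *S. Reich and R. Zalas*: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.

[8] *O. Shamir and T. Zhang*: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. Proc. ICML, 2013.

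[9] *W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong*: Nearly optimal bounds for cyclic forgetting. Advances in Neural Information Processing Systems *36* (2023).

[10] *N. T. Thao*: A residual-iteration framework for alternating projections between affine subspaces. arXiv:2505.03982.
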